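# Linear Classification of Divided Data: Merging Support Vectors Takes Exponentially Many Passes

Claude

*Autonomous unpublished manuscript*

*Abstract:* A standard way to train a support vector machine on divided data is to train on each group, keep only the support vectors, merge them, and repeat. The Cascade SVM and the incremental SVM work in this way and are known to terminate. We show that on $O(d^3)$ points in $\mathbb R^d$, divided into two groups, both methods can need $2^{\Omega(d)}$ passes before they even separate the training set. This holds with overwhelming probability when the data are reshuffled at random before every pass. The bound is optimal up to the constant in the exponent. In contrast, if earlier support vectors are never discarded, the expected number of reshuffled passes is at most $2(d+1)$.

## 1. Cascade Support Vector Machine

A support vector machine (SVM) separates two classes of points by the hyperplane of largest margin. This hyperplane is determined by a few of the points, the support vectors. Many methods for large data sets therefore divide the data into groups, train on each group, and combine only the support vectors. The sequential form of this idea goes back to chunking [3] and appears in [4, 18]. The parallel form is the Cascade SVM of Graf, Cosatto, Bottou, Dourdanovic and Vapnik [14]; see [17] for its descendants.

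Qi, Silvestrov and Nazir [16, Example 2.3] compute the classifiers of two groups of data and of their union, and obtain three different hyperplanes. This leads us to ask how much work it takes to pass from the groups to the union. Repeated merging reaches the right classifier after finitely many passes [4, 14], and a few passes are reported to suffice in practice. To our knowledge, the worst case has not been determined.

In this paper, we show that the worst case is exponential and that randomization does not remove it. For any fixed number of groups, reshuffled before every pass, the worst expected number of passes in $\mathbb R^d$ is $2^{\Theta(d)}$ (Proposition 1.4 and Theorem 2.13). Up to the constant in the exponent, merging is thus no faster than waiting for all the support vectors to fall into one group by chance. For a fixed division of $N$ examples into two groups, the worst case is $2^{\Theta(N)}$ (Theorem 2.14).

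Exponential lower bounds are known for SVM regularization paths [13] and for Wolfe's nearest point method [7]. The work closest to our proof is that of Friedmann [10], Fearnley [8], and Friedmann, Hansen and Zwick [11] on policy iteration and randomized pivoting. From them we take the device of a cycle that gives a large gain only when all its links are present. In [11] each bit of a counter is protected by its own long cycles, and the resulting bounds are subexponential. Our main new step is to protect all the bits together with an error-correcting code, so that chains of constant length suffice. We also simulate circuits by linear constraints, as was done in [9].

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, inequalities between vectors are componentwise, and $z_+=\max(z,0)$.

### Merging of Support Vectors

A training set $S$ is a linearly separable family of $N$ examples $(\mathbf x,y)\in\mathbb R^d\times\{-1,1\}$ containing both classes. Repetitions are allowed.

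**Definition 1.1.** If $A\subseteq S$ contains both classes, $\mathrm{SVM}(A)$ is the unique solution $(\mathbf w,b)$ of
$$\min \tfrac12\|\mathbf w\|^2\quad\text{subject to}\quad y(\langle\mathbf w,\mathbf x\rangle+b)\ge1\ \text{ for all }(\mathbf x,y)\in A .$$
We put $\mathrm{SVM}(A)=(\mathbf 0,y)$ if $A$ contains only the class $y$, and $\mathrm{SVM}(\emptyset)=(\mathbf 0,0)$. A *support set* of $A$ is any $V\subseteq A$ whose constraints hold with equality at $\mathrm{SVM}(A)$ and for which $\mathrm{SVM}(V)=\mathrm{SVM}(A)$. We write $\mathrm{SVM}(S)=(\mathbf w^*,b^*)$.

This covers both usual conventions: all points on the margin, or those with positive multipliers. By the optimality conditions and Carathéodory's theorem, some support set has at most $d+1$ elements. Also,
$$\text{if }V\subseteq A\text{ and }\mathrm{SVM}(V)\text{ satisfies all constraints of }A,\text{ then }\mathrm{SVM}(A)=\mathrm{SVM}(V).\tag{1.1}$$

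**Definition 1.2.** A *pass* receives a partition $P_1,\dots,P_m$ of $S$, with $m\ge2$, and the output $V$ of the previous pass. Initially $V=\emptyset$.

- In a *cascade pass*, a support set of each $V\cup P_j$ is computed. These $m$ sets are placed at the leaves of a rooted tree. Each inner node computes a support set of the union of its children's sets. The set at the root is the output.
- In an *incremental pass*, $V$ is replaced by a support set of $V\cup P_j$ for $j=1,\dots,m$ in turn.

The classifier after a pass is the SVM of its output. A *random partition* sends the examples independently to uniformly chosen groups. *Reshuffling* means using an independent random partition in every pass.

**Example 1.3.** Let each of two groups contain the origin as its only negative point. Let the positive points be $(1,1),(0,3)$ in the first group and $(1,-1)$ in the second. The groups give $\mathbf w=(1,1)$ and $\mathbf w=(1,-1)$, with $b=-1$, and the point $(0,3)$ is discarded. Merging gives $\mathbf w=(2,0)$, $b=-1$, which misclassifies $(0,3)$. A second pass recovers this point and finds $\mathbf w^*=(8/3,2/3)$. $\square$

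Part (i) of the next proposition is the usual termination argument [14]. Part (iii) combines Clarkson's argument [5], applied to SVMs in [1], with the pooling idea of [2].

**Proposition 1.4.**

(i) For any partitions, both methods reach $\mathrm{SVM}(S)$ within $2^N$ passes.

(ii) With reshuffling, the expected number of passes is at most $m^d$.

(iii) Suppose instead that a pass *adds* to $V$ a support set of every $V\cup P_j$. With reshuffling, the expected number of passes until $\mathrm{SVM}(V)=\mathrm{SVM}(S)$ is at most $2(d+1)$.

**Proof.** (i) If an output is not optimal, some example violates its classifier, and the next pass strictly increases $\|\mathbf w\|$. So no such output repeats.

(ii) Fix a support set $V^*$ of $S$ with at most $d+1$ elements. It lies in one group with probability at least $m^{-d}$. By (1.1), that group then finds $\mathrm{SVM}(S)$, and so does every computation that receives its support set.

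(iii) Suppose that $V$ is not optimal, and let $\alpha$ be the probability that $V\cup P_1$ is optimal. For $z\in V^*\setminus V$, let $\alpha_z$ be the probability that $z$ violates the SVM of $(V\cup P_1)\setminus\{z\}$. By (1.1), every nonoptimal SVM is violated by an element of $V^*$. Hence $\sum_z\alpha_z\ge1-\alpha$.

The other members of the group of $z$ are distributed as $P_1\setminus\{z\}$. If $z$ violates the SVM of these members together with $V$, then by (1.1) it belongs to the support set of its group. So $z$ is added with probability at least $\alpha_z$.

Consider the potential $|V^*\setminus V|$, set to $0$ once $V$ is optimal. It never increases, and its expected decrease is at least $\max(\alpha,1-\alpha)\ge1/2$ while it is positive. $\square$

## 2. Training Sets That Need Many Passes

We build a training set on which the passes count $1,2,3,\dots$. The current number is stored, as a codeword, in one of three devices called *locks*. Meanwhile the next codeword is written into a second lock, and the previous one is erased from the third. Storing a bit requires a short chain of examples. By luck, a single group will hold a small fraction of these chains, but the code prevents it from using them to jump ahead.

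### Monotone Systems

**Definition 2.1.** A *monotone system* in the variables $\xi=(\xi_1,\dots,\xi_d)$ is a finite list of *rules*
$$\xi_j\ge\beta+\langle\mu,\xi\rangle,\qquad \beta\ge0,\quad \mu\ge\mathbf 0,\tag{2.1}$$
with a vector $\mathbf h\in(0,1]^d$ such that $\langle\mu,\mathbf h\rangle<h_j$ for every rule. We call (2.1) a rule *for* $\xi_j$. It is *tight* if equality holds and *slack* if the inequality is strict.

A set of rules is *covering* if it has a rule for every variable. An *equilibrium* of a covering set satisfies all its rules, with a tight rule for every variable.

We identify the rule (2.1) with the positive example
$$\mathbf x=\frac{2(\mathbf e_j-\mu)}{\beta+h_j-\langle\mu,\mathbf h\rangle}.\tag{2.2}$$
The only negative point is the origin.

Part (i) below is the classical least element property; compare [6].

**Proposition 2.2.** Let $A$ consist of the origin and a covering set of rules.

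(i) There is a unique equilibrium $\xi(A)$. It satisfies $\mathbf 0\le\xi(A)\le\xi$ for every $\xi$ obeying the rules of $A$.

(ii) $\mathrm{SVM}(A)=(\xi(A)+\mathbf h,-1)$.

(iii) Every support set $V$ of $A$ consists of the origin and a covering set of tight rules. In particular $\xi(V)=\xi(A)$.

**Proof.** (i) Let $\Gamma(\xi)_j$ be the largest right side among the rules for $\xi_j$. The map $\Gamma$ preserves order and is a contraction in the norm $\max_j|\xi_j|/h_j$. Its fixed point is the equilibrium. Its iterates increase from $\mathbf 0$ and decrease from any vector obeying the rules.

(ii) The origin forces $b\le-1$. Hence $\langle\mathbf w,\mathbf x\rangle\ge2$ for each positive example, which says that $\mathbf w-\mathbf h$ obeys the rule. So every feasible $\mathbf w$ is at least $\xi(A)+\mathbf h$. This positive vector is feasible with $b=-1$.

(iii) Since $\mathbf w\ne\mathbf 0$, the set $V$ contains both classes. If it had no rule for $\xi_j$, all its points would have nonpositive $j$th coordinate. Lowering $w_j$ slightly would then preserve feasibility and reduce the norm. $\square$

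### Decoders

**Definition 2.3.** Given subsets of $\{1,\dots,n\}$, called *checks*, a *codeword* is a vector in $\{0,1\}^n$ with even sum on every check. The code *resists $E$ erasures* if every nonempty set of at most $E$ coordinates meets some check in exactly one element.

The next fact is standard for Gallager's codes [12].

**Proposition 2.4.** If $8$ divides $n$, there are $n/2$ checks of size $8$, with each coordinate in four checks, that resist $n/1000$ erasures.

**Proof.** Take four independent uniform partitions of the coordinates into sets of size $8$. If a set of size $k\le n/1000$ meets no part of a partition exactly once, it lies in a union of $\lfloor k/2\rfloor$ parts. This has probability at most
$$\binom{n/8}{\lfloor k/2\rfloor}(4k/n)^k\le(4ek/n)^{k/2}.$$
The probability that this happens in all four partitions for some such set is at most
$$\sum_{1\le k\le n/1000}(en/k)^k(4ek/n)^{2k}=\sum_{1\le k\le n/1000}(16e^3k/n)^k\le\sum_{k\ge1}3^{-k}<1.\qquad\square$$

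Now fix a code of dimension at least $K$ that resists $E<n$ erasures, and put $T=2^K$. After renumbering the coordinates, we have codewords $\mathbf u^0,\dots,\mathbf u^{T-1}$ such that the first $K$ coordinates of $\mathbf u^\tau$ are the binary digits of $\tau$, lowest first. Each other coordinate is a fixed sum of these digits modulo $2$.

A *literal* is a pair $(i,\sigma)$ with $\sigma\in\{0,1\}$. Relative to a codeword $\mathbf u$, it is *right* if $\sigma=u_i$ and *wrong* otherwise. Let $B_i$ be the union of $\{i\}$ and all checks containing $i$.

**Definition 2.5.** The *decoder* with inputs $a_{i,\sigma}\ge0$ has variables $p_{i,\sigma},q_i$. Its rules are $p_{i,\sigma}\ge0$, $q_i\ge p_{i,\sigma}$ and
$$p_{i,\sigma}\ge\frac12a_{i,\sigma}+\frac1{2|B_i|}\sum_{j\in B_i}p_{j,\omega_j}.\tag{2.3}$$
There is one rule (2.3) for each $\omega\in\{0,1\}^{B_i}$ that has $\omega_i=\sigma$ and satisfies all checks containing $i$. The *reading* of the decoder is $\rho=\frac1n\sum_iq_i$.

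For fixed inputs this is a monotone system, with $h(p)=1/2$ and $h(q)=1$.

Let $M$ be the matrix whose $i$th row averages over $B_i$, and let $R=\frac12\sum_{k\ge0}(M/2)^k$. Put $\pi_j=\frac1n\sum_iR_{ij}$. Since $R$ is stochastic with diagonal at least $1/2$, we have $\sum_j\pi_j=1$ and $\pi_j\ge1/(2n)$.

**Proposition 2.6.** Let $\mathbf u$ be a codeword. At equilibrium,
$$\rho\ge\sum_i\pi_ia_{i,u_i}.\tag{2.4}$$
Suppose further that $0<\eta\le H$, that all inputs are at most $H$, and that all but at most $E$ wrong inputs are at most $H-\eta$. Put $\Delta=\eta(2n)^{-n-1}$.

(i) If all right inputs exceed $H-\Delta$, then (2.4) is an equality.

(ii) If some right input is at most $H-\eta$, then $\rho\le H-\Delta$.

**Proof.** Let $\mathbf p,\mathbf a$ be the vectors of right variables and right inputs. The rules with $\omega=\mathbf u|_{B_i}$ give $\mathbf p\ge\frac12\mathbf a+\frac12M\mathbf p$. So $\mathbf p\ge R\mathbf a$, which proves (2.4).

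By Proposition 2.2(i), all variables are at most $H$. Call $H-p_{i,\sigma}$ the deficit of a literal. An input of at most $H-\eta$ gives a deficit of at least $\eta/2$.

We treat the remaining wrong literals one at a time, as in erasure decoding [15]. Let $W\neq\emptyset$ be the set of their coordinates, and choose a check that meets $W$ only in $i$. Any $\omega$ satisfying this check with $\omega_i\ne u_i$ also differs from $\mathbf u$ outside $W$. So the deficit of $(i,1-u_i)$ is at least $1/(2n)$ times the lower bound obtained so far. Remove $i$ from $W$ and repeat. After fewer than $n$ steps, every wrong literal has deficit at least $\eta(2n)^{-n}=2n\Delta$.

In case (i), the right variables exceed $H-\Delta$, because $\mathbf p\ge R\mathbf a$. A rule (2.3) involving a wrong literal has right side at most $H-\Delta$. So the tight rules of the right variables are those with $\omega=\mathbf u|_{B_i}$. Thus $\mathbf p=R\mathbf a$ and $q_i=p_{i,u_i}$.

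In case (ii), some $q_i$ is at most $H-2n\Delta$, and the claim follows by averaging. $\square$

### Locks

Fix an even integer $s\ge2$, put $L=5s$, and let $0<\eta\le1/L$. Set
$$\Delta=\eta(2n)^{-n-1},\qquad\varepsilon=\frac{\Delta}{4nT},\qquad\lambda=\frac{\varepsilon}{8L}.$$
Let $r_{i,\sigma}=\sigma2^{i-1}/\pi_i$ for $i\le K$, and $r_{i,\sigma}=0$ otherwise. Then
$$0\le r_{i,\sigma}\le nT,\qquad\sum_i\pi_ir_{i,u_i^\tau}=\tau.\tag{2.5}$$

**Definition 2.7.** A *lock* consists of a decoder and, for each literal, a *chain* of variables $c_0,\dots,c_L$. Each chain has the rules
$$\begin{aligned}
c_0&\ge\rho&&\text{(entry rule)},\\
c_k&\ge c_{k-1}&&\text{(link }k,\ 1\le k\le L),\\
c_k&\ge f+\eta\phi_k+\lambda k\qquad&&\text{(floor rule},\ 0\le k\le L).
\end{aligned}$$
The chain of $(i,\sigma)$ supplies the decoder input $a_{i,\sigma}=(1-\varepsilon)c_L+\varepsilon r_{i,\sigma}$. Here $1\le f\le T-2\eta$. The numbers $\phi_k$ follow one of two *profiles*, in which right and wrong refer to $\mathbf u^\tau$:

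| Profile | Right chains | Wrong chains |
|---|---|---|
| $\mathrm{Keep}(\tau)$ | $\phi_k=1$ | $\phi_k=0$ |
| $\mathrm{Write}(\tau)$ | $\phi_k=-k$ | $\phi_k=0$ for $k\le3s$, and $\phi_k=-1$ for $k>3s$ |

A lock is a monotone system. Indeed, we may take equally spaced numbers
$$1-\varepsilon<h(p)<h(q)<h(c_0)<\dots<h(c_L)<1.\tag{2.6}$$

Links $1,\dots,3s$ form the *front* of a chain, and the others form its *back*. Let $\Lambda$ be a set of links. The *initial run* of a chain is the longest sequence of links $1,2,\dots,k$ contained in $\Lambda$. Its *back run* is the longest sequence $3s+1,\dots,k$ contained in $\Lambda$. Either may be empty.

**Proposition 2.8.** Consider the equilibrium of a lock from which the links outside $\Lambda$ have been removed.

(i) Let the profile be $\mathrm{Keep}(\tau)$, and let at most $E$ wrong chains lie entirely in $\Lambda$.

- (a) If $f+2\eta\le\tau\le f+\frac14$ and all right chains lie in $\Lambda$, then $\rho=\tau$ and all floor rules of right chains are slack.
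- (b) If $\tau\le f-\frac14$, then $\rho<f+\eta$ and no link of a right chain is tight.

In both cases the tight links of a wrong chain are those of its initial run.

(ii) Let the profile be $\mathrm{Write}(\tau)$. Suppose that at most $E$ wrong chains have their entire back in $\Lambda$, and that some right chain does not lie entirely in $\Lambda$. Then $\rho<f$ and all entry rules are slack. The tight links of a wrong chain are those of its back run. If link $k$ of a right chain is in $\Lambda$, the floor rule of $c_k$ is slack.

In all these cases every variable is at most $f+\frac12$.

**Proof.** In each case we specify the chains and verify that the decoder returns a consistent reading. All values $c_L$ will be at most a number $H_0\le T$. By (2.5), each input differs from its $c_L$ by at most $\varepsilon nT=\Delta/4$. So we can apply Proposition 2.6 with $H=H_0+\Delta/4$, and $H$ will bound every variable.

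(i) Put $H_0=\tau$ in (a) and $H_0=f+\eta+\lambda L$ in (b). Let $\rho_0=(1-\varepsilon)H_0+\varepsilon\tau$. In (a), $\rho_0=\tau$. In (b), $\frac14\le H_0-\tau\le T$ gives
$$f+\lambda L<\rho_0<f+\eta .$$

On a wrong chain, let $c_k=\rho_0$ for $k=0$ and along the initial run, and let $c_k=f+\lambda k$ afterwards. The later links in $\Lambda$ are slack because $\lambda>0$. On a right chain, let $c_k=\tau$ in (a) and $c_k=f+\eta+\lambda k$ in (b). These are the equilibrium values of the chains when the reading is $\rho_0$.

Every right chain ends at $H_0$, and all but at most $E$ wrong chains end at $f+\lambda L\le H_0-\eta$. Proposition 2.6(i) and (2.5) therefore give $\rho=\rho_0$, as required.

(ii) Put $c_0=f$ on every chain, and give $c_1,\dots,c_L$ their least permitted values. Let $H_0=f+\lambda L$.

On a right chain the floors strictly decrease. So every available link makes the corresponding floor rule slack, and a missing link gives $c_L\le H_0-\eta$.

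On a wrong chain, $c_k$ equals $f+\lambda k$ on the front, $f+3s\lambda$ along the back run, and $f-\eta+\lambda k$ afterwards. Thus all but at most $E$ wrong chains end at $H_0-\eta$.

Proposition 2.6(ii) gives $\rho\le f+\lambda L-\frac34\Delta<f$. Hence the entry rules are slack, and these values are the equilibrium. $\square$

### The Counter

We use three locks, indexed modulo $3$, and one more variable $\ell$. Let $1\le t\le T-2$ be an integer. When $t\le\ell\le t+\frac12$, we want the locks $t-1$, $t$, $t+1$ to have the respective profiles
$$\mathrm{Keep}(t-1),\qquad\mathrm{Keep}(t),\qquad\mathrm{Write}(t+1).\tag{2.7}$$

A *gate* is a maximum of affine functions, called *pieces*, of $\ell$ and earlier gates. We compute (2.7) by gates as follows.

1. The binary digits of $t$ are found from the top. If $z$ is $\ell$ minus the contribution of the higher digits, the digit of $2^k$ is $2(z-2^k+\frac12)_+-2(z-2^k)_+$.
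2. On bits, negation is $1-z$ and conjunction is $(z+z'-1)_+$. So $O(K)$ gates compute $t\pm1$ and $t\bmod3$, and select the number $\tau$ and the kind of profile for each lock.
3. The parity of an integer $z\in[0,K]$ is the difference of the convex sequences $z^2+(z\bmod2)$ and $z^2$. So each further coordinate of $\mathbf u^\tau$ takes two gates with at most $K$ pieces each.
4. A constant number of gates per chain indicate which cell of the table in Definition 2.7 applies.

Each $\phi_k$ is then an affine function of $\ell$ and the gates $g_1,\dots,g_G$. Here $G=O(n)$, and there are $O(n^2)$ pieces.

We remove negative coefficients by a change of variables, in the manner of [19]. Suppose that the earlier gates are affine functions of $\ell,v_1,\dots,v_{j-1}$. Write the pieces of $g_j$ in these variables, and let the integer $Q_j\ge1$ bound the absolute values of their coefficients, including the constant terms. Put
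$$v_j=\frac{g_j+Q_j(1+\ell+v_1+\dots+v_{j-1})}{4(j+1)Q_j}.$$
Then $g_j$ is affine in $\ell,v_1,\dots,v_j$. Moreover, $v_j$ is a maximum of pieces whose coefficients are nonnegative and sum to at most $1/2$. In particular $0\le v_j\le\ell$ when $\ell\ge1$.

Write all the $\phi_k$ in the new variables, and let the integer $Q\ge L$ bound their coefficients in the same way. Define
$$\eta=\frac1{32Q(G+2)T^2},\qquad f=\Big(1-\frac1{4T}\Big)\ell+\eta Q(1+\ell+v_1+\dots+v_G).$$
The floor rules now have nonnegative coefficients, and the coefficients of their variables sum to at most $1-1/(8T)<1-\varepsilon$. When $3/2\le\ell\le T$ and the gates have their correct values,
$$\ell-\tfrac14\le f\le\ell-2\eta.\tag{2.8}$$

**Definition 2.9.** The *counter* consists of the three locks with these floor rules, one rule "$v_j\ge$ piece" for each piece of each $v_j$, and the rules
$$\ell\ge3/2,\qquad\ell\ge\rho\quad\text{for the reading }\rho\text{ of each lock}.$$
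The origin and all rules other than links are called *common*. The training set $S$ contains each link once and each common example one or more times.

A set $\Lambda$ of links has *level* $t$ if the following hold, with right and wrong as in (2.7).

- (L1) If $t\ge2$, all right chains of lock $t$ lie in $\Lambda$.
- (L2) In each of the locks $t-1$ and $t$, at most $E$ wrong chains lie entirely in $\Lambda$.
- (L3) In lock $t+1$, at most $E$ wrong chains have their entire back in $\Lambda$, and some right chain does not lie entirely in $\Lambda$.

The counter is a monotone system, by (2.6) with $h(\ell)=h(v_j)=1$. It has $d'=O(ns)$ variables. We may take $Q_j\le2^{O(n)}\max_{i<j}Q_i$, so for fixed $s$ the points (2.2) are rational with bit length polynomial in $n$.

When all links are present, $c_L\ge\rho$ on every chain. Then (2.4) and (2.5) give $\rho\ge(1-\varepsilon)\rho+\varepsilon(T-1)$, so $\ell\ge T-1$. Hence
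$$\|\mathbf w^*\|\ge T.\tag{2.9}$$

**Proposition 2.10.** Let $A\subseteq S$ contain a copy of every common example, and let its links have level $t$. At $\xi(A)$ we have $\ell=\max(t,3/2)$, and all variables are at most $t+1$. Furthermore:

- (a) no link of a right chain of lock $t-1$ is tight;
- (b) the tight links of a wrong chain form its initial run in locks $t-1$ and $t$, and its back run in lock $t+1$;
- (c) if link $k$ is in $A$ and lies on a right chain of lock $t+1$, or of lock $t$ when $t\ge2$, then the floor rule of $c_k$ is slack;
- (d) all entry rules of lock $t+1$ are slack.

**Proof.** Set $\ell=\max(t,3/2)$, evaluate the gates, and put each lock in equilibrium. By (2.8), Proposition 2.8(i)(b) applies to lock $t-1$, and also to lock $t$ if $t=1$. Part (i)(a) applies to lock $t$ if $t\ge2$, and part (ii) applies to lock $t+1$.

All readings are therefore at most $\ell$, and one rule for $\ell$ is tight. So this vector is $\xi(A)$, and the assertions follow from Proposition 2.8. $\square$

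### Number of Passes

**Definition 2.11.** Cut each chain into five *blocks* of $s$ consecutive links, three in the front and two in the back. Given a partition, a block is *sorted* if the group indices of its links are nondecreasing along the block. A coordinate $i$ is *bad* if one of the $30$ blocks on its six chains is sorted.

The partition is *spread* if at most $E/4$ coordinates are bad and every group contains a copy of every common example.

**Proposition 2.12.** Suppose that $1+6nLk\le T-2$ and that the first $k$ partitions are spread. For either method, any merge trees and any choices of support sets, the classifier after pass $k$ has $b=-1$ and
$$\|\mathbf w\|\le(6nLk+3)\sqrt{d'}.$$

**Proof.** A *step* is a whole cascade pass, or the treatment of one group in an incremental pass. Its *working sets* are the sets $V\cup P_j$ that it uses.

We label the steps, giving the first step label $1$. After a step with label $t$, the next step has label $t+1$ if its working sets contain all right chains of lock $t+1$, and label $t$ otherwise. We prove the following by induction over the steps, where $t$ is the current label.

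- (A) The links of each working set have level $t$.
- (B) The output consists of the origin and a covering set of rules, each tight for some working set. It contains every link to which Proposition 2.10(c) applies in some working set. Its equilibrium is at most $t+1$ in every coordinate.

The proposition will then follow from Proposition 2.2(ii) and the bound on labels below.

*Growth of the labels.* A cascade pass raises the label at most once. In the incremental method, (L3) for the preceding step shows that a rise requires a link in the new group. There are $6nL$ links in total. So in either method $t\le1+6nLk\le T-2$.

On the other hand, by (B), the right links of lock $t+1$ accumulate while the label remains $t$, and every link is offered in every pass. Hence the labels of the last steps of successive passes strictly increase. It follows that any $j$ consecutive labels occur in at most $j+1$ passes.

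Call a coordinate *clean* if it is not bad in the current pass or in the three preceding passes. At most $E<n$ coordinates are not clean.

*Growth of a run.* Suppose that, during consecutive steps of one pass, a chain retains only links of its initial run, or only links of its back run. Suppose also that a block has no link in $V$ when these steps begin. We claim that the run can come to contain this block only if the block is sorted.

In a cascade pass, the block would have to lie in a single group. In an incremental pass, each link of the block must belong to the run at the step where it is offered, since otherwise it is discarded. Its predecessor in the block must therefore have been offered no later. This proves the claim.

*Proof of (A).* Condition (L1) follows from the definition of the labels and from (B).

For (L2), take $\tau\in\{t-1,t\}$ and a wrong chain of lock $\tau$ with a clean coordinate. When this lock first received the profile $\mathrm{Keep}(\tau)$, the set $V$ contained no front link of the chain. Indeed, either $V$ was empty, or the lock had the profile $\mathrm{Write}(\tau)$ and Proposition 2.10(b) applied. Since then, only links of the initial run have been retained.

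The labels $\tau,\tau+1$ occur in at most three passes. By the claim, the run does not contain all of block $1$ in the first of these passes, nor all of block $2$ in the second, nor all of block $3$ in the third. Thus it stays within the front, which proves (L2).

For (L3), consider lock $t+1$ when label $t$ begins. At that time $V$ has no back link of this lock with a clean coordinate. This is clear for $t=1$. For $t\ge2$ the lock has just had the profile $\mathrm{Keep}(t-2)$. Its old right chains were erased by Proposition 2.10(a), and its old wrong chains with clean coordinates were confined to their fronts by the preceding argument. Here we use that the labels $t-2,t-1,t$ occur in at most four passes.

Label $t$ occurs in at most two passes, and a back has two blocks. By the claim, no wrong chain with a clean coordinate acquires its entire back.

At the first step with label $t$, a right chain with a clean coordinate is incomplete in every working set, since its back does not lie in one group. At later steps with this label, some right chain is incomplete by the definition of the labels. This proves (L3).

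*Proof of (B).* For $j\ge1$, the variable $c_j$ has just two rules, its link and its floor rule. So if the floor rule is slack, every support set contains the link. For an incremental step, (B) now follows from Propositions 2.2(iii) and 2.10.

For a cascade pass, let $U$ be the union of the support sets at the leaves. Let $\xi^j$ be the equilibrium at leaf $j$, and $\xi'$ the equilibrium at the root. Applying Proposition 2.2 along the tree gives
$$\xi^j\le\xi'\le\xi(U)\quad\text{for all }j.\tag{2.10}$$

We construct a vector obeying all rules of $U$. Give $\ell$ and the gates the values that they have at every leaf. The links of $U$ satisfy (L1). They also satisfy (L2), since wrong chains with clean coordinates are confined to their fronts at every leaf. So we can give locks $t-1$ and $t$ the values of Proposition 2.8(i) for these links.

In lock $t+1$, give all chain variables the value $f+\eta$ and all decoder variables the value $f+2\eta\le\ell$. Only the entry rules of this lock fail, and by Proposition 2.10(d) they are not in $U$.

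This vector dominates $\xi(U)$. By (2.10), all coordinates of $\xi'$ are at most $t+1$, and $\ell$ and the gates have the same values at the root as at the leaves. The right sides of the floor rules are therefore the same as well. By (2.10) again, a floor rule that is slack at some leaf is slack at the root. So the corresponding link belongs to the output. This proves (B). $\square$

**Theorem 2.13.** There are absolute constants $c>0$ and $d_0$ with the following property. For all $d\ge d_0$ and $m\ge2$, there is a training set in $\mathbb R^d$ with $O(md^2(d+\log m))$ examples, whose coordinates are rational with bit length polynomial in $d$, on which the following holds.

Run the cascade or the incremental method with a random partition into $m$ groups in each pass. The partitions of different passes may be equal, independent, or dependent in any way. With probability at least $1-2^{-cd}$, for all merge trees and all choices of support sets, the classifier after each of the first $2^{cd}$ passes misclassifies a training example and satisfies
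$$\|\mathbf w\|\le2^{-cd}\|\mathbf w^*\|.$$
In particular, for fixed $m$, the worst expected number of passes under reshuffling is $2^{\Theta(d)}$.

**Proof.** Use the code of Proposition 2.4, with $K=n/2$ and $E=n/1000$.

Two independent group indices are in nondecreasing order with probability $(m+1)/(2m)\le3/4$. So the coordinates are bad independently, each with probability at most $\vartheta=30(3/4)^{s/2}$. Choose the absolute constant $s$ so that $\vartheta^{1/4000}\le1/4$. The probability of more than $E/4$ bad coordinates is then at most $2^n\vartheta^{E/4}\le2^{-n}$.

The sets $B_i$ have bounded size, so there are $J=O(n^2)$ common examples. Repeat each of them $\lceil m(n+\ln(mJ))\rceil$ times. The probability that some group misses one of them is at most $e^{-n}$.

By the union bound, the first $2^{n/8}$ partitions are all spread with probability at least $1-2^{1-7n/8}$. For large $n$, Proposition 2.12 and (2.9) then give, after each of these passes,
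$$\frac{\|\mathbf w\|}{\|\mathbf w^*\|}\le\frac{(6nL\,2^{n/8}+3)\sqrt{d'}}{2^{n/2}}\le2^{-n/4}.$$
If $(\mathbf w,-1)$ gave a nonnegative score to every positive example, then $(2\mathbf w,-1)$ would be feasible for $S$. This would give $\|\mathbf w^*\|\le2\|\mathbf w\|$, a contradiction.

Since $d'=O(n)$, we may choose $n=\Theta(d)$ with $d'\le d$ and append zero coordinates. The last assertion follows from Proposition 1.4(ii). $\square$

**Theorem 2.14.** For either method, the largest number of passes on $N$ examples with a fixed partition into two groups is $2^{\Theta(N)}$.

**Proof.** Use the code with no checks, so that $K=n$ and $E=0$, and take $s=2$. No parity gates are needed, so there are $O(n)$ rules. Put one copy of each common example in each group. In every block, put the first link in $P_2$ and the second in $P_1$.

This partition is spread. By Proposition 2.12 and (2.9), $2^{\Omega(n)}$ passes are needed. Choose $n=\Theta(N)$ and add copies of the origin to reach exactly $N$ examples. Proposition 1.4(i) gives the upper bound. $\square$

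**Remark 2.15.** The lower bound extends in three ways.

(i) *Distinct points.* Each of the finitely many classifiers $\mathrm{SVM}(A)$ depends continuously on the points. After a sufficiently small perturbation, every support set of the new data is therefore a support set of the old data. Our results allow all choices of support sets, so they also hold for distinct points in general position.

(ii) *Soft margins.* The multipliers of $\mathrm{SVM}(A)$ sum to $\|\mathbf w\|^2\le\|\mathbf w^*\|^2$. So the soft-margin machine with penalty $C>\|\mathbf w^*\|^2$ behaves in the same way.

(iii) *Other norms.* Proposition 2.2 uses only that the objective strictly increases in each coordinate on the positive orthant. Thus the lower bound holds for every $p$-norm with $1\le p<\infty$.

**Remark 2.16.** The data of Theorem 2.13 have exponentially small margin relative to their diameter $D$. For the cascade, this is necessary if misclassification is to persist.

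Suppose that the output $V$ of a pass misclassifies $\mathbf x$, say a positive point, and take a negative point $\mathbf x'$ of $V$. Then $\langle\mathbf w,\mathbf x-\mathbf x'\rangle\le1$. The next solution $\mathbf w'$ for the group of $\mathbf x$ has $\langle\mathbf w',\mathbf x-\mathbf x'\rangle\ge2$. By optimality of $\mathbf w$ for $V$,
$$\|\mathbf w'\|^2\ge\|\mathbf w\|^2+\|\mathbf w'-\mathbf w\|^2\ge\|\mathbf w\|^2+D^{-2}.$$
Hence at most $D^2\|\mathbf w^*\|^2$ passes end with a misclassified example.

A large margin does not, however, make termination fast. When the only negative point is the origin, $\mathbf w=2\mathbf z/\|\mathbf z\|^2$, where $\mathbf z$ is the point of least norm in the convex hull of the positive points. Append the same large coordinate to all positive points, and $0$ to the origin. This changes no support set and makes the two classes arbitrarily well separated. Both methods still need $2^{\Omega(d)}$ passes to reach the optimum.

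**Conclusion.** Training on separate groups and merging their support vectors can take exponentially many passes, whether the merging is parallel or sequential and whether or not the data are reshuffled. For a fixed number of reshuffled groups the worst case is $2^{\Theta(d)}$, while retaining all support vectors found by the groups reduces it to $O(d)$. Our constant $c$ is very small, and the result concerns the worst case only. When the number $m$ of groups grows, the gap between $2^{\Omega(d)}$ and $m^d$ remains open.

## References

[1] J. Balcázar, Y. Dai and O. Watanabe, A random sampling technique for training support vector machines, ALT 2001.

[2] R. da Ponte Barbosa, A. Ene, H. L. Nguyen and J. Ward, A new framework for distributed submodular maximization, FOCS 2016.

[3] B. Boser, I. Guyon and V. Vapnik, A training algorithm for optimal margin classifiers, COLT 1992.

[4] P. S. Bradley and O. L. Mangasarian, Massive data discrimination via linear support vector machines, Optim. Methods Softw. 13 (2000).

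[5] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995).

[6] R. W. Cottle and A. F. Veinott, Polyhedral sets having a least element, Math. Programming 3 (1972).

[7] J. A. De Loera, J. Haddock and L. Rademacher, The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential, SIAM J. Comput. 49 (2020).

[8] J. Fearnley, Exponential lower bounds for policy iteration, ICALP 2010.

[9] J. Fearnley and R. Savani, The complexity of the simplex method, STOC 2015.

[10] O. Friedmann, An exponential lower bound for the parity game strategy improvement algorithm as we know it, LICS 2009.

[11] O. Friedmann, T. D. Hansen and U. Zwick, Subexponential lower bounds for randomized pivoting rules for the simplex algorithm, STOC 2011.

[12] R. G. Gallager, Low-density parity-check codes, IRE Trans. Inform. Theory 8 (1962).

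[13] B. Gärtner, M. Jaggi and C. Maria, An exponential lower bound on the complexity of regularization paths, J. Comput. Geom. 3 (2012).

[14] H. P. Graf, E. Cosatto, L. Bottou, I. Dourdanovic and V. Vapnik, Parallel support vector machines: the Cascade SVM, NIPS 2004.

[15] M. Luby, M. Mitzenmacher, A. Shokrollahi and D. Spielman, Efficient erasure correcting codes, IEEE Trans. Inform. Theory 47 (2001).

[16] X. Qi, S. Silvestrov and T. Nazir, Linear classification of data with support vector machines and generalized support vector machines, arXiv preprint, 2016.

[17] S. Scardapane, Distributed supervised learning using neural networks, arXiv:1607.06364.

[18] N. A. Syed, H. Liu and K. K. Sung, Incremental learning with support vector machines, IJCAI Workshop on Support Vector Machines, 1999.

[19] L. Zhang, G. Naitzat and L.-H. Lim, Tropical geometry of deep neural networks, ICML 2018.
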